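# Identifying Multiple-Index Engression Models with Unknown Pre- and Post-Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pre-additive models behind engression, noise is added to the covariates before a nonlinear link is applied. Existing identifiability proofs invert a monotone link. This is impossible when several noisy indices are compressed into one angle or one number. We study the model $Y=g(B^\top X+\eta)+\varepsilon$, on the circle or the line, with the number of indices, the index matrix, the link and both noise laws unknown. For nondegenerate analytic links that are regular at infinity, and bounded $\eta$, we prove that the conditional laws on any open set of covariates determine $B$, $g$ and the law of $\eta$ up to affine changes, unless $g$ solves an explicit Monge–Ampère equation. Almost every sufficiently wide softplus, sigmoid or tanh network avoids this equation. Versions cover Gaussian noise and links that are merely smooth. Some exception is necessary: we construct distinct links, increasing in every coordinate, that generate identical data. The results also identify multivariate Berkson regression without instruments, replicates or a known error law.

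## 1 Introduction

An observed direction usually summarizes several quantities. A wind direction depends on two velocity components, and the azimuth of an object depends on many image features. If these quantities are perturbed before they are combined, the noise has more dimensions than the response. A distributional regression can fit the resulting conditional law. It is less clear whether the fit reveals the mechanism: what the link is, and how much of the variation entered before it rather than after it.

As a motivating example, consider ANGLE, the circular engression method of Pathak, Roy and Chakraborty (2026). Its main simulations generate an angle from two noisy indices. Its identifiability theory has one index and one source of noise, and pre-additive noise requires a monotone link. The authors expect the theory to carry over to several indices under adapted conditions. Their pre-additive argument, however, reads the link off the conditional quantiles. With several indices, each response value comes from a whole hypersurface, over which an unknown noise law has been integrated.

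We give conditions that take the place of monotonicity. Our contributions are as follows.

(a) *Identifiability in every dimension.* The index space, the link and the pre-additive noise law are determined, even in the presence of unknown post-additive noise, unless the link solves one explicit equation (Theorem 1).

(b) *The exceptional links.* They satisfy a fixed polynomial differential equation, which almost every sufficiently wide network violates. With two indices and no post-additive noise, their level curves are translates of one curve (Theorem 2).

(c) *Failure of monotonicity.* With two or more indices, coordinatewise monotone analytic links need not be identifiable (Proposition 3).

(d) *Inference.* Population ANGLE recovers the mechanism (Corollary 4), and analyticity can be replaced by general position (Theorem 5).

### 1.1 Background

Shen and Meinshausen (2025) introduced engression and formulated the multiple-index pre-additive model. Their extrapolation theory concerns monotone univariate links. Šola, Shen and Bühlmann (2026) treat structured interaction models, also under monotonicity assumptions.

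In the measurement error literature, pre-additive noise is called Berkson error. Wang (2004) assumes a parametric link and error law. Delaigle, Hall and Qiu (2006) work with a known error law. Schennach (2013) identifies the nonparametric model with the help of an instrument. For classical measurement error in one covariate, Schennach and Hu (2013) obtain identification without side information, outside an explicit family. Theorem 1 is a multivariate Berkson counterpart of that result.

Two ideas are borrowed. Eliminating an unknown common factor by cross-multiplication is the cross-relation method of blind channel identification (Xu, Liu, Tong and Kailath, 1995). Here the channels are the trigonometric moments of the response. Proving generic identifiability through a differential equation for the exceptions follows Hoyer et al. (2008).

### 1.2 Organization and Notations

Section 2 presents the model and the main results. Section 3 gives consequences for inference, and Section 4 discusses what remains open. All proofs are in the Appendix.

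We write $\nu$ for the law of $\eta$, and set $\varphi(\xi)=\mathbf E e^{i\xi\cdot\eta}$ and $\psi(k)=\mathbf E e^{ik\varepsilon}$. A tilde marks the objects of a second model. The volume of a set $E$ is $|E|$. An entire function has *finite order* if it is bounded by $e^{r^\rho}$ on $\{|z|\le r\}$ for some $\rho$ and all large $r$. Positive constants $c,C$ may change from line to line.

## 2 Methodology

Let $X\in\mathbb R^d$, $\eta\in\mathbb R^b$ and $\varepsilon$ be independent, and let $g:\mathbb R^b\to\mathbb R$. We consider

$$
Y=g(B^\top X+\eta)+\varepsilon . \tag{2.1}
$$

The response is *angular* if it is observed modulo $2\pi$, and *real* otherwise. Taking $\varepsilon=0$ gives the pre-additive model, and taking $\eta=0$ gives the post-additive model. The coordinates of $\eta$ may be dependent.

**Assumption 1.** The support of $X$ has nonempty interior, and $B\in\mathbb R^{d\times b}$ has rank $b$.

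**Assumption 2.**

- (A) $\nabla g$ extends to a bounded holomorphic map on a strip $\{z\in\mathbb C^b:|\operatorname{Im}z|<\delta\}$.
- (B) $\det\nabla^2g$ is not identically zero.
- (C) The set $\Lambda_g$ of limit points of $\nabla g(t)$ as $|t|\to\infty$ has empty interior.

**Assumption 3.** We have $\mathbf E e^{c|\eta|}<\infty$ for some $c>0$, and $\varphi$ is a quotient of two entire functions of finite order. If the response is angular, then $\psi(k)\ne0$ for every integer $k$.

Assumption 2(A) is a uniform version of the analyticity assumed for ANGLE. Part (B) says that the link is nonlinear in all $b$ directions. Part (C) restricts only the behaviour at infinity. Some such restriction is needed, since $\sin t$ and $\sin 2t$ generate the same data when $\eta$ is uniform on $[0,2\pi]$.

Assumption 3 allows every bounded or sub-Gaussian $\eta$, with or without a density. It also allows independent Laplace, logistic or Gumbel coordinates. For an angular response, $\varepsilon$ may be zero, von Mises, wrapped normal or wrapped Cauchy. For a real response, $\varepsilon$ is arbitrary.

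We call $\varphi$ *slowly decaying* if $k^{-1}\log|\varphi(kp)|\to0$ as $k\to\infty$, in measure on bounded sets of $p$. This holds for bounded $\eta$ (Lemma A.3). It also holds for *ordinary smooth* $\eta$, meaning that $|\varphi(\xi)|\ge c(1+|\xi|)^{-C}$.

**Definition 1 (Equivalence).** Two models are *equivalent* if $\tilde b=b$ and there are an invertible matrix $A$, a vector $a$ and a number $y_0$ such that

$$
\tilde B^\top=AB^\top,\qquad \tilde\eta\overset d=A(\eta+a),\qquad \tilde g\big(A(t+a)\big)=g(t)+y_0\quad\text{for all }t\in\mathbb R^b .
$$

These changes cannot be detected from data, because $y_0$ can be absorbed into $\varepsilon$.

**Definition 2 (Exceptional link).** The link $g$ is *exceptional* if

$$
\det\big(I+\nabla^2H(\nabla g)\,\nabla^2g\big)=K(\nabla g) \tag{2.2}
$$

on a nonempty open set $O$ where $\nabla g\neq0$ and $\det\nabla^2 g\ne0$. Here $H$ and $K$ are smooth functions on $\nabla g(O)$ such that $\nabla^2H$ and $K$ vanish nowhere, $p\cdot\nabla H=H$, and $p\cdot\nabla K=\alpha K$ for a constant $\alpha$.

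**Theorem 1 (Identifiability).** *Let two models of the form (2.1) satisfy Assumptions 1–3 and give the same conditional law of $Y$ for all $x$ in a nonempty open set. Suppose that $g$ is not exceptional and that at least one of the following holds.*

- *(I) Both $\varphi$ and $\tilde\varphi$ are slowly decaying. For example, $\eta$ and $\tilde\eta$ are bounded.*
- *(II) Each link has a critical point with invertible Hessian.*
- *(III) The response is real and $g$ is convex.*
- *(IV) The ranges of $B\nabla g$ and $\tilde B\nabla\tilde g$ share a nonempty relatively open subset of the column space of $B$.*

*Then the models are equivalent. If the response is real, or if $\varphi$ has no real zero, then also $\tilde\varepsilon+y_0\overset d=\varepsilon$, modulo $2\pi$ in the angular case.*

The competing link $\tilde g$ is not assumed to be non-exceptional. Cases (II)–(IV) allow Gaussian noise.

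The idea of the proof is as follows. The $k$-th conditional trigonometric moment of $Y$, as a function of the indices, has Fourier transform

$$
\psi(k)\,\varphi(\xi)\,\widehat{e^{ikg}}(\xi).
$$

One unknown noise factor depends only on $k$, and the other only on $\xi$. A cross-ratio over two values of $k$ and two values of $\xi$ removes both. For large $k$, the remaining factor is governed by the points where $\nabla g=\xi/k$. Comparing the positions of these points in the two models gives $H$, and comparing their Hessians gives $K$.

### 2.1 Exceptional Links and Network Architectures

**Theorem 2.** *Put $m=\binom b2+4$.*

- *(A) If $b=1$, no link is exceptional.*
- *(B) Let $b=2$ and $\varepsilon=\tilde\varepsilon=0$. In Theorem 1, the hypothesis that $g$ is not exceptional may be replaced by the following: there is no nonempty open set in which the level curves of $g$ lie on translates of one curve.*
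- *(C) There is a nonzero polynomial $\mathcal P_b$ in the partial derivatives of orders $1,\dots,m$, divisible by the Hessian determinant, such that (2.2) implies $\mathcal P_b[g]=0$ on $O$. Hence an analytic link with $\mathcal P_b[g]\neq0$ at a single point is not exceptional.*
- *(D) Fix a fully connected architecture of any depth, with biases, softplus, sigmoid or tanh activations, and a linear or scaled sigmoid output. Suppose its first hidden layer has at least $\binom{b+m}{b}$ units. For all parameters outside a closed null set, the network satisfies Assumption 2 and is not exceptional.*

For two indices, 21 units suffice. In that case (2.2) reads

$$
1+\gamma(\omega)\,\kappa=K_0(\omega)\,|\nabla g|^{\alpha},\qquad \gamma\ne0, \tag{2.3}
$$

where $\omega=\nabla g/|\nabla g|$ and $\kappa$ is the curvature of the level curve. This can be checked by hand. For $g=\log\cosh t_1+\log\cosh t_2$, we have $\kappa=r^{-1}-2\omega_1^2\omega_2^2r$ with $r=|\nabla g|$, so $g$ is not exceptional.

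The next result shows that the hypothesis on $g$ cannot be dropped from Theorem 1. Put

$$
F(y)=\frac{2\pi}{1+e^{-y}},\qquad L_\tau(t)=\tau\log\sum_{j=1}^be^{t_j/\tau}.
$$

**Proposition 3 (Monotonicity does not suffice).** *Let $b=d\ge2$, $B=\tilde B=I$ and $\varepsilon=\tilde\varepsilon=0$. Let $G_0,\dots,G_b$ be independent standard Gumbel variables, and let $\sigma\neq\tau$ be positive. Set*

$$
g=F\circ L_\tau,\quad \eta_j=\sigma G_j+\tau G_0,\qquad\quad \tilde g=F\circ L_\sigma,\quad \tilde\eta_j=\tau G_j+\sigma G_0 .
$$

*Both links are strictly increasing in every coordinate, and Assumptions 2–3 and (IV) hold. The models have the same conditional law at every $x$, but they are not equivalent.*

The level sets in this example are translates of one another, as Theorem 2(B) requires when $b=2$.

Without Assumption 2(C), monotone examples exist even with bounded noise. Let $U$ be uniform on $[0,2\pi]$, let $Z$ be bounded and independent of $U$, and put $\eta=(Z-U,U)$. For $j=1,2$, the link $F(t_1+t_2+\frac14\sin jt_2)$ yields the law of $F(x_1+x_2+Z+\frac14\sin U)$.

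## 3 Statistical Inference with Multiple Indices

### 3.1 Population Guarantee and Dimension Reduction

A strictly proper score recovers the conditional law within the training support. Theorem 1 turns this into recovery of the mechanism.

**Corollary 4.** *Let $\mathcal M$ consist of all angular models that satisfy Assumptions 1–3 and have bounded $\eta$, with any number of indices. Suppose the true model lies in $\mathcal M$ and its link is not exceptional. Then every population minimizer over $\mathcal M$ of a strictly proper generalized circular energy score is equivalent to the true model.*

In particular, the fit has the correct number of indices and the correct index space. It has non-constant pre-additive noise exactly when the true model does. At the population level, therefore, the position of the noise need not be specified in advance.

### 3.2 Extrapolation

Under Assumption 2(A), the conditional law extends beyond the training support by analytic continuation alone. That does not determine the link, as Proposition 3 shows. The link is needed to predict what happens when the covariate noise is changed or removed, and Theorem 1 determines it on all of $\mathbb R^b$.

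The link can also be recovered without analyticity. Say that $g\in C^\infty(\mathbb R^b)$ is in *general position* if its derivatives of every positive order are bounded, Assumption 2(C) holds, and:

1. $\mathcal P_b[g]\ne0$ on a dense set;
2. for a dense set of regular values $p$ of $\nabla g$, the vectors $\nabla^2g(t)^{-1}p$ are distinct as $t$ ranges over the solutions of $\nabla g(t)=p$;
3. for some $n$, the map $t\mapsto(\nabla g,\dots,\nabla^ng)(t)$ is a smooth embedding.

Conditions 2 and 3 prevent the graph from repeating itself. They are automatic when the Hessian is positive definite everywhere.

**Theorem 5 (Smooth links).** *Let two models satisfy Assumptions 1 and 3, with both links in general position. The conclusions of Theorem 1 hold in each of the following cases.*

- *(A) The conditional laws agree on $\mathbb R^d$, and $\eta,\tilde\eta$ are ordinary smooth.*
- *(B) The conditional laws agree on a nonempty open set, the response is real, $g$ is convex, and each of $\eta,\tilde\eta$ has an independent nondegenerate Gaussian summand.*

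In case (B), an arbitrarily small training region determines a non-analytic multivariate link everywhere, with both noise laws unknown.

## 4 Discussion

With several indices, identification depends on how the curvature of the level sets changes from one level to the next. Monotonicity is neither necessary nor sufficient.

Several questions remain open. Under our hypotheses, (2.2) is necessary for a failure of identification, but we do not claim that every solution gives a failure. For rapidly decaying $\varphi$, we do not know whether one of (II)–(IV) is needed. Assumption 2 excludes periodic links, and hence circular covariates, as well as links with an $\operatorname{atan2}$ singularity. Finally, the results concern the population and give no estimation rates.

## Appendix A: Mathematical Proofs

### A.1 Auxiliary Lemmas

The first lemma shows that a characteristic function, however small, is nearly constant in relative terms on most balls of polynomially small radius.

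**Lemma A.1.** *Let $\mathcal V$ be a finite-dimensional space of quotients of entire functions of finite order on $\mathbb C^b$. Fix $D>0$ and put $Q=[-DN,DN]^b$. There is $L>0$ with the following property. For all large $N$ and every nonzero $f\in\mathcal V$, there is a set $E_N(f)$ of volume $O(1/N)$ such that, for $\xi\in Q\setminus E_N(f)$, the function $f$ is holomorphic and nonzero on $\{z\in\mathbb C^b:|z-\xi|<N^{-L}\}$ and satisfies*

$$
f(z)/f(\xi)=1+O(1/N)
$$

*there. The constants and the threshold for $N$ do not depend on $f$.*

*Proof.* Choose a common denominator and treat numerator and denominator separately. We may thus assume that $f$ is entire and that $\sup_{[0,1]^b}|f|=1$. By finite dimensionality, there is a common $\rho>0$ with $|f|\le e^{r^\rho}$ on $\{|z|\le r\}$ for all large $r$.

Put $r=N^{b+4}$ and $n=\lceil r^\rho\rceil$. Let $T$ be the Taylor polynomial of $f$ at $0$ of degree $n$. Cauchy's estimates on complex lines give

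$$
|f(z)-T(z)|\le(eN^{-b-2})^n\qquad\text{for }|z|\le N^2. \tag{A.1}
$$

In particular, $\sup_Q|T|\ge\frac12$. The Remez inequality of Brudnyi and Ganzburg (1973) states that

$$
\sup_Q|T|\le(4b|Q|/|E|)^n\sup_E|T|
$$

for measurable $E\subset Q$ of positive volume. It extends to complex coefficients by considering $\operatorname{Re}(e^{i\theta}T)$. Hence, outside a set of volume at most $N^{-b-1}|Q|=O(1/N)$,

$$
|T(\xi)|\ge\tfrac12(8bN^{b+1})^{-n}. \tag{A.2}
$$

Put $\lambda=n^{b+2}N^b$. A univariate polynomial $q$ of degree at most $n$ either vanishes identically or satisfies $|q'|\le\lambda|q|$ at distance at least $n/\lambda$ from its roots. Thus this inequality fails on a subset of $\mathbb R$ of length at most $2n^2/\lambda$.

Apply this to $T$ and all its partial derivatives, on all lines parallel to the axes. Outside a further set of volume at most

$$
b(n+1)^b(2DN)^{b-1}\cdot 2n^2/\lambda=O(1/N),
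$$

we get $|\partial^\beta T(\xi)|\le\lambda^{|\beta|}|T(\xi)|$ for every multi-index $\beta$. Taylor's formula gives

$$
|T(z)-T(\xi)|\le\big(e^{b\lambda|z-\xi|}-1\big)|T(\xi)| .
$$

Choose $L$ so that $\lambda N^{-L}\le1/N$. The bound in (A.1) is $o(1/N)$ times the bound in (A.2), so the claim follows. ∎

Now let $g$ be smooth, with bounded derivatives of every positive order, and let Assumption 2(C) hold. Assumption 2(A) implies these bounds by Cauchy's estimates.

Let $\mathcal R_g$ be the set of nonzero regular values of $\nabla g$ outside $\Lambda_g$, including values that are not attained. The set $\Lambda_g$ is closed and nowhere dense, and $\nabla g$ is proper over its complement. By Sard's theorem, $\mathcal R_g$ is open and dense.

Over a closed ball $P\subset\mathcal R_g$, the solutions of $\nabla g(t)=p$ form finitely many disjoint smooth branches $t_1(p),\dots,t_J(p)$, with $J\ge0$. Let $s_j$ be the signature of $\nabla^2g(t_j(p))$, and put $\rho_j(p)=|\det\nabla^2g(t_j(p))|^{-1/2}$. For $p=\xi/k\in P$, define

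$$
S(k,\xi)=\sum_{j=1}^J\rho_j(p)\,e^{i\pi s_j/4}\exp\big\{i\big(k\,g(t_j(p))-\xi\cdot t_j(p)\big)\big\}. \tag{A.3}
$$

The phase of the $j$-th term has $\xi$-gradient $-t_j(\xi/k)$.

Fix a smooth function $w$ with compact support in $\{|\zeta|<\frac12\}$ and $\int w=1$. Put $\chi(x)=\int w(\zeta)e^{-i\zeta\cdot x}d\zeta$. For a finite complex measure $\mu$ whose transform $f(\xi)=\int e^{i\xi\cdot a}d\mu(a)$ lies in $\mathcal V\setminus\{0\}$, set

$$
V_k^\mu(x)=\int e^{ikg(x+a)}d\mu(a),\qquad 
I^\mu(k,\xi)=\int_{\mathbb R^b} V^\mu_k(x)\,e^{-i\xi\cdot x}\chi(N^{-L}x)\,dx .
$$

We take $D$ large enough that $kP\subset Q$ for $0<k\le 2N$.

**Lemma A.2.** *The following hold as $N\to\infty$, uniformly in $\mu$, in $N/2\le k\le2N$ and in $\xi\in kP$.*

- *(A) If $\xi\notin E_N(f)$, then $I^\mu(k,\xi)=(2\pi/k)^{b/2}f(\xi)\{S(k,\xi)+o(1)\}$.*
- *(B) If $J\ge1$, then $|S(k,kp)|\ge c$ on a set of $p\in P$ of volume at least $c$. In particular, $V_k^\mu\not\equiv0$.*
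- *(C) If $J=0$ and $\mu$ is a probability measure, then $I^\mu(k,\xi)=O(k^{-M})$ for every $M$. Under Assumption 2(A), it is $O(e^{-ck})$.*

*Proof of (A).* Write $R=N^L$ and $p=\xi/k$. Fubini's theorem gives

$$
I^\mu(k,\xi)=f(\xi)\int e^{ik(g(t)-p\cdot t)}\chi_*(t/R)\,dt,
$$

where

$$
\chi_*(x)=\int w(\zeta)\,\frac{f(\xi+\zeta/R)}{f(\xi)}\,e^{-i\zeta\cdot x}d\zeta .
$$

By Lemma A.1 and Cauchy's estimates, $\chi_*-\chi=O(1/N)$ in every Schwartz seminorm.

Since $P\cap\Lambda_g=\emptyset$, we have $|\nabla g-p|\ge c$ outside a fixed ball. Split the integral with a fixed compactly supported cutoff equal to one on that ball. After $M$ integrations by parts, the outer part is $O(k^{-M}R^b)$, which is $o(k^{-b/2})$ for large $M$.

The inner part has nondegenerate stationary points $t_j(p)$. Its amplitude is bounded in $C^\infty$ and tends to $\chi(0)=1$ at these points. The stationary phase formula (Hörmander, 1990, Section 7.7) gives each point the contribution $(2\pi/k)^{b/2}$ times its term in (A.3), with error $o(k^{-b/2})$.

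*Proof of (B).* Distinct branches have distinct phase gradients. Integration by parts in the cross terms gives

$$
\int_P|S(k,kp)|^2dp\to\sum_j\int_P\rho_j^2\,dp>0 .
$$

Since $S$ is bounded, the first claim follows. The set $\{p:kp\in E_N(f)\}$ has volume $o(1)$, so (A) gives the second claim.

*Proof of (C).* Now $|\nabla g-p|\ge c$ on all of $\mathbb R^b$. It suffices to bound

$$
\int e^{ik(g(t)-p\cdot t)}\chi\big((t-a)/R\big)\,dt
$$

uniformly in $a$. Integration by parts gives $O(k^{-M}R^b)$ for every $M$.

Under Assumption 2(A), deform $\mathbb R^b$ to the contour $z=t+i\delta'(\nabla g(t)-p)$, with $\delta'>0$ small and fixed. Stokes' theorem applies because $\chi$ is entire and rapidly decreasing on strips. On the new contour the Jacobian is bounded, and

$$
\operatorname{Im}\big(g(z)-p\cdot z\big)=\delta'|\nabla g(t)-p|^2+O(\delta'^2)\ge c .
$$

The integral is therefore $O(R^be^{-ck})$. Since $R$ is polynomial in $k$, this proves the claim. ∎

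**Lemma A.3.** *If $\eta$ is bounded, then $\varphi$ is slowly decaying.*

*Proof.* A nonzero entire function $h$ of exponential type that is bounded on $\mathbb R$ satisfies $\int|\log|h(s)||\,(1+s^2)^{-1}ds<\infty$ (Koosis, 1988, Chapter III). Apply this to $h(s)=\varphi(s\omega)$ for a unit vector $\omega$. For each $r_0>0$, dominated convergence gives

$$
\int_0^{r_0}k^{-1}\big|\log|\varphi(kr\omega)|\big|\,dr=k^{-2}\int_0^{kr_0}\big|\log|h(s)|\big|\,ds\to0 .
$$

This is convergence in measure on each ray. Integrating the measures of the exceptional sets over $\omega$ proves the lemma. ∎

### A.2 Proof of Theorem 1

Write $V_k=V_k^\nu$ and $I=I^\nu$. Define $\tilde V_k$ and $\tilde I$ in the same way from $\tilde g$ and $\tilde\nu$.

**Step 1: Proportional moments and the index space.** For real $k$, Assumption 2(A) makes $e^{ikg}$ bounded and holomorphic on a strip. Hence $V_k$ is analytic, and equality of the conditional laws on an open set gives

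$$
\psi(k)V_k(B^\top x)=\tilde\psi(k)\tilde V_k(\tilde B^\top x)\qquad\text{for all }x\in\mathbb R^d. \tag{A.4}
$$

Here $k\in\mathbb Z$ for an angular response, and $k\in\mathbb R$ for a real one. In particular, the conditional laws agree everywhere.

We claim that $V_k(B^\top\cdot)$ and $\tilde V_k(\tilde B^\top\cdot)$ are linearly dependent for every integer $k$. In the angular case this follows from $\psi(k)\ne0$. In the real case, $\psi(k)\neq0$ for small $k$, and for those $k$,

$$
V_k(B^\top x)\tilde V_k(\tilde B^\top x')=V_k(B^\top x')\tilde V_k(\tilde B^\top x)\qquad\text{for all }x,x' .
$$

The links are Lipschitz and the pre-additive noises have an exponential moment, so both sides are analytic in $k\in\mathbb R$. The identity therefore holds for all $k$, which proves the claim.

By Assumption 2(B), each link has a ball with at least one branch. Lemma A.2(B) shows that neither function vanishes identically for large $k$. Thus, for all large integers $k$,

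$$
V_k(B^\top x)=c_k\tilde V_k(\tilde B^\top x),\qquad c_k\ne0. \tag{A.5}
$$

Suppose that $\tilde B^\top v=0$ but $u=B^\top v\ne0$. Then $\partial_uV_k=0$. Choose $P\subset\mathcal R_g$ with $J\ge1$ and disjoint from $u^\perp$. For large $k$ and $\xi\in kP$, the Fourier support of the test function in $I(k,\xi)$ avoids $u^\perp$. The test function is then the $\partial_u$-derivative of a Schwartz function, so $I(k,\xi)=0$. This contradicts Lemma A.2(A) and (B).

By symmetry, $\ker B^\top=\ker\tilde B^\top$. Hence $\tilde b=b$ and $\tilde B^\top=AB^\top$ for an invertible $A$. Replace $(\tilde g,\tilde\eta)$ by $(\tilde g\circ A,A^{-1}\tilde\eta)$, which preserves all hypotheses. From now on,

$$
\tilde B=B,\qquad V_k=c_k\tilde V_k\ \text{ on }\mathbb R^b .
$$

We use $\mathcal V=\operatorname{span}\{\varphi,\tilde\varphi\}$ and the same $L$ for both models, so that $I=c_k\tilde I$.

**Step 2: A common ball of gradients.** We show that some closed ball $P\subset\mathcal R_g\cap\mathcal R_{\tilde g}$ has $J\geq 1$ and $\tilde J\ge1$.

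Under (IV), this holds because $\mathcal R_g\cap\mathcal R_{\tilde g}$ is open and dense. Under (II), both gradient ranges contain a neighbourhood of $0$, so (IV) holds.

Under (III), at the index value $t$ we have $|Y-g(t)|\le C|\eta|+|\varepsilon|$, and likewise in the second model. So there is a constant $M$ such that, for every $t$, each of the events $|Y-g(t)|\le M$ and $|Y-\tilde g(t)|\le M$ has probability greater than $\frac12$. It follows that $|g-\tilde g|\le2M$. If $p$ is an attained regular value of $\nabla g$, the convex function $g(t)-p\cdot t$ has a strict minimum, and hence tends to infinity. Then $\tilde g(t)-p\cdot t$ has a minimum too. Thus $J\ge1$ implies $\tilde J\ge1$.

Under (I), suppose there is no such ball. Then some ball has $J\ge1$ and $\tilde J=0$. Take $N=k$. On this ball, Lemma A.2(C) gives $|\tilde I|\le Ce^{-c_0k}$ for some $c_0>0$. By Lemma A.2(B) and slow decay, for each large $k$ the ball contains a point $p$ with

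$$
|S(k,kp)|\ge c,\qquad kp\notin E_k(\varphi),\qquad|\varphi(kp)|\ge e^{-c_0k/2}.
$$

Lemma A.2(A) and $I=c_k\tilde I$ give $|c_k|\to\infty$. Exchanging the two models gives $|c_k|\to0$, a contradiction.

**Step 3: Eliminating both noise laws.** Take $P$ from Step 2. Fix $p_1,p_2$ in its interior, and fix $r$ close to $1$ with $rp_1,rp_2$ also in the interior. Put

$$
r_1=1,\qquad r_2=r,\qquad k_u=\lfloor N/r_u\rfloor\quad(u=1,2).
$$

Pass to a subsequence of $N$ along which all the unimodular factors in the four sums $S(k_u,Np_v)$ converge, and likewise for $\tilde S$. By the formula for the phase gradient in (A.3), locally uniformly in $\zeta\in\mathbb R^b$,

$$
S(k_u,Np_v+\zeta)\to F_{uv}(\zeta)=\sum_{j=1}^J\theta_{uvj}\,\rho_j(r_up_v)\,e^{-i\zeta\cdot t_j(r_up_v)},\qquad|\theta_{uvj}|=1 .
$$

Define $\tilde F_{uv}$ in the same way.

Fix $\zeta_1,\zeta_2$. The set $E_N(\varphi)\cup E_N(\tilde\varphi)$ has volume $o(1)$, so we can choose $\xi_v=Np_v+\zeta_v+o(1)$ outside it. By Lemma A.2(A),

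$$
F_{uv}(\zeta_v)+o(1)=c_{k_u}\,\frac{\tilde\varphi(\xi_v)}{\varphi(\xi_v)}\,\big\{\tilde F_{uv}(\zeta_v)+o(1)\big\}. \tag{A.6}
$$

The factor in front of the braces is a function of $u$ times a function of $v$. It cancels exactly when the four equations are cross-multiplied, whatever its size. Letting $N\to\infty$, we obtain, for all $\zeta_1,\zeta_2$,

$$
(F_{11}\tilde F_{21})(\zeta_1)\,(F_{22}\tilde F_{12})(\zeta_2)
=(\tilde F_{11}F_{21})(\zeta_1)\,(\tilde F_{22}F_{12})(\zeta_2). \tag{A.7}
$$

**Step 4: The differential equation.** After shrinking $P$, choose a vector $q$ such that the numbers $q\cdot t_j(p)$ are distinct for each $p\in P$, and likewise the numbers $q\cdot\tilde t_l(p)$. Label the branches so that $t_1$ and $\tilde t_1$ give the largest values.

Each side of (A.7) is a finite sum of exponentials $e^{-i(\zeta_1\cdot a_1+\zeta_2\cdot a_2)}$. On each side, exactly one term maximizes $q\cdot(a_1+a_2)$, namely the product of the four first terms. Distinct exponentials are linearly independent, so these two terms coincide. Comparing their frequencies gives

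$$
t_1(p_1)+\tilde t_1(rp_1)=\tilde t_1(p_1)+t_1(rp_1). \tag{A.8}
$$

The Jacobian matrix of $t_1$ is $Dt_1=\nabla^2g(t_1)^{-1}$. Put $K=\det D\tilde t_1/\det Dt_1$. This function has constant sign, and $|K|=(\tilde\rho_1/\rho_1)^2$. Comparing the moduli of the two coefficients gives

$$
K(rp_1)/K(p_1)=K(rp_2)/K(p_2). \tag{A.9}
$$

Neither identity involves the chosen subsequence, so both hold for all admissible $p_1,p_2,r$.

Let $h=\tilde t_1-t_1$. Differentiating (A.8) at $r=1$ gives $Dh(p)p=0$. The matrix $Dh$ is symmetric, so $H(p)=p\cdot h(p)$ satisfies $\nabla H=h$ and $p\cdot\nabla H=H$. Differentiating (A.9) gives $p\cdot\nabla K=\alpha K$ for a constant $\alpha$. Finally, $D\tilde t_1=Dt_1+\nabla^2H$, so

$$
K(p)=\det\big(I+\nabla^2H(p)\,\nabla^2g(t_1(p))\big).
$$

If $\nabla^2H$ were nonzero somewhere, $g$ would be exceptional. Hence $h$ is a constant vector $a$, and $\nabla\tilde g(t+a)=\nabla g(t)$ on an open set. By analyticity, $\tilde g(t+a)=g(t)+y_0$ on all of $\mathbb R^b$.

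**Step 5: The noise laws.** Replace $(\tilde g,\tilde\eta,\tilde\varepsilon)$ by $(g,\tilde\eta-a,\tilde\varepsilon+y_0)$. This changes neither the conditional laws nor the assumptions. Update $c_k$ and $\mathcal V$ accordingly.

Equation (A.5) now says that $V_k^{\mu_k}\equiv0$ for $\mu_k=\nu-c_k\tilde\nu$. Lemma A.2(B) is uniform in $\mu$, so $\mu_k=0$ for large $k$. Both $\nu$ and $\tilde\nu$ have mass one, and hence $\nu=\tilde\nu$.

Equation (A.4) becomes $(\psi(k)-\tilde\psi(k))V_k=0$. For a real response, $k\mapsto V_k(0)$ is analytic and equals $1$ at $k=0$. Thus $\psi=\tilde\psi$ on a dense set, and by continuity everywhere. If $\varphi$ has no real zero, the distribution $\widehat{V_k}=\varphi\,\widehat{e^{ikg}}$ is nonzero for every $k$, and again $\psi=\tilde\psi$. ∎

### A.3 Proof of Theorem 2

*Proof of (A).* Differentiating $p\cdot\nabla H=H$ gives $\nabla^2H(p)p=0$. For $b=1$ and $p\ne0$, this forces $\nabla^2H=0$.

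*Proof of (B).* For $b=2$, homogeneity and $\nabla^2H(p)p=0$ give, locally,

$$
\nabla^2H(p)=\gamma(\omega)|p|^{-1}\,\omega^\perp(\omega^\perp)^\top,\qquad\omega=p/|p| .
$$

Since $\kappa=(\omega^\perp)^\top\nabla^2g\,\omega^\perp/|\nabla g|$, equation (2.2) becomes (2.3).

Without post-additive noise we have $c_k=1$. Then (A.6) gives $F_{11}\tilde F_{21}=\tilde F_{11}F_{21}$. Comparing the first terms as in Step 4 gives $K(rp)=K(p)$, so $\alpha=0$. Consequently, if $\nabla^2H\not\equiv0$ in Step 4, then $\kappa$ is a function of $\omega$ alone on some open set.

If $\kappa\ne0$ at a point of this set, parametrize the nearby level arcs by their normal angle. Their velocities are then the same function of that angle, so the arcs lie on translates of one curve. If $\kappa\equiv0$, the arcs are segments, and by analyticity $g$ is constant on the lines containing them. Lines carrying different values cannot meet, so these lines are parallel.

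The new hypothesis excludes both cases. Hence $\nabla^2H\equiv0$, and the proof of Theorem 1 concludes as before.

*Proof of (C).* For $b=1$, take $\mathcal P_1[g]=g''$. Let $b\geq2$, fix $t_0\in O$, and put

$$
p=\nabla g(t_0),\qquad v=\nabla^2g(t_0)^{-1}p,\qquad W=\nabla^2H(p).
$$

The matrix $W$ is symmetric and nonzero, and $Wp=0$. Define $t(s)$ near $s=0$ by $\nabla g(t(s))=e^sp$ and $t(0)=t_0$, so that $t'(0)=v$. By (2.2) and homogeneity,

$$
\ell(s)=\log\big|\det\big(I+e^{-s}W\nabla^2g(t(s))\big)\big|
$$

is affine in $s$. Thus $\ell^{(j)}(0)=0$ for $2\le j\le m-2$.

Put $\Sigma=(I+W\nabla^2g(t_0))^{-1}W$, which is symmetric and nonzero. The chain rule gives

$$
\ell^{(j)}(0)=\operatorname{tr}\big(\Sigma\,\partial_v^j\nabla^2g(t_0)\big)+R_j,
$$

where $R_j$ is a rational function of $W$ and the derivatives of $g$ at $t_0$ of orders at most $j+1$. The first term is a nonzero linear form in the derivatives of order $j+2$, because its symbol $(\xi^\top\Sigma\xi)(v\cdot\xi)^j$ is a nonzero polynomial.

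Let $\mathcal J$ be the space of all arrays of partial derivatives of orders $1,\dots,m$ at a point. Consider the pairs consisting of an element of $\mathcal J$ and a symmetric matrix $W\ne0$, subject to:

- $p\ne0$ and $Wp=0$;
- invertibility of $\nabla^2g$ and of $I+W\nabla^2g$;
- the equations $\ell^{(j)}(0)=0$ for $2\le j\le m-2$.

These pairs form a semialgebraic set. Given the first two derivatives, $W$ has $\binom b2$ free parameters. Each of the $m-3=\binom b2+1$ equations then confines the derivatives of a new order to an affine hyperplane. The set therefore has dimension at most $\dim\mathcal J-1$.

Projection does not increase the dimension of a semialgebraic set, and neither does Zariski closure (Bochnak, Coste and Roy, 1998, Section 2.8). So some nonzero polynomial vanishes on the projection to $\mathcal J$. Multiply it by the Hessian determinant to obtain $\mathcal P_b$. For analytic $g$, the identity $\mathcal P_b[g]=0$ extends from $O$ to $\mathbb R^b$.

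*Proof of (D).* Each activation has a bounded holomorphic derivative on a strip. A map with this property that is real on real arguments satisfies $|\operatorname{Im}f(z)|\le C|\operatorname{Im}z|$. The property is therefore preserved under composition, which gives Assumption 2(A).

The network and its gradient are definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, a nonempty definable set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$ (van den Dries, 1998, Chapter 4). Apply this to the $b$-dimensional set

$$
Z=\Big\{\big(t/\sqrt{1+|t|^2},\,\nabla g(t)\big):t\in\mathbb R^b\Big\}.
$$

The set $\Lambda_g$ is a projection of $\overline Z\setminus Z$, so Assumption 2(C) holds.

Let $\phi$ be the first activation. The derivative arrays at $0$ of the functions $\phi(w\cdot t+c)$ span $\mathcal J$. Indeed, a linear form annihilating all of them gives

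$$
\sum_{j=1}^m\phi^{(j)}(c)\,Q_j(w)=0\qquad\text{for all }w,c,
$$

with $Q_j$ homogeneous of degree $j$. Since $\phi$ is not a polynomial, every $Q_j$ vanishes.

Thus linear combinations of $\dim\mathcal J<\binom{b+m}b$ units realize every array, and a bias makes their value at $0$ equal to zero. Route such a combination through one unit of each later layer. This composes it with a fixed analytic function having positive derivative, an operation that acts bijectively on the arrays.

It follows that $\mathcal P_b[g](0)$ is a nonzero analytic function of the network parameters. Its zero set is closed and null. Outside that set, Assumption 2(B) holds and, by (C), the link is not exceptional. ∎

### A.4 Proof of Proposition 3

We use the Gumbel maximum identity of discrete choice theory (see McFadden, 1974). Multiplying distribution functions shows that

$$
\max_{1\le j\le b}(t_j+\tau G_j)\overset d=L_\tau(t)+\tau G_0 .
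$$

Also $L_\tau(t+s\mathbf 1)=L_\tau(t)+s$. Let $G=(G_1,\dots,G_b)$, and let $G'$ be an independent copy. Conditioning on $G$ gives

$$
L_\tau(x+\eta)=L_\tau(x+\sigma G)+\tau G_0\overset d=\max_j\,(x_j+\sigma G_j+\tau G'_j).
$$

The law on the right is symmetric in $\sigma$ and $\tau$. Applying $F$ shows that the conditional laws agree.

Assumptions 2(A) and 2(C) follow as in Theorem 2(D), since $L_\tau$ is built from softplus functions and affine maps. The kernel of $\nabla^2L_\tau$ is spanned by $\mathbf 1$, and $\mathbf 1\cdot\nabla L_\tau=1$. Hence

$$
\nabla^2g=F'\,\nabla^2L_\tau+F''\,\nabla L_\tau\nabla L_\tau^\top
$$

is invertible wherever $F''\ne0$, which gives 2(B). Assumption 3 holds because Gumbel variables have an exponential moment, $1/\Gamma$ is entire of finite order, and

$$
\varphi(\xi)=\Gamma\Big(1-i\tau\sum_j\xi_j\Big)\prod_j\Gamma(1-i\sigma\xi_j).
$$

Both gradient ranges consist of the products $F'(y)q$, with $y\in\mathbb R$ and $q$ in the open probability simplex. This gives (IV).

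Equivalence would force $A=I$. Comparing the ranges of the links would give $y_0=0$, and so $L_\sigma(t+a)=L_\tau(t)$. This is impossible, because $\sup\partial_1^2L_\tau=1/(4\tau)$. ∎

### A.5 Proof of Corollary 4

By strict propriety, every minimizer has the true conditional law for $\mathbf P_X$-almost every $x$ (Pathak, Roy and Chakraborty, 2026, Theorem 1). Both conditional laws are weakly continuous in $x$, so they agree on the support of $X$. Lemma A.3 and Theorem 1(I) apply. ∎

### A.6 Proof of Theorem 5

Identity (A.4) holds on $\mathbb R^d$ in both cases. In case (B), this is because $V_k$ and $\tilde V_k$ are Gaussian convolutions of bounded functions, and hence analytic. The rest of Step 1 is unchanged.

*Every good ball with $J\ge1$ has $\tilde J\ge1$.* Here a good ball is a closed ball in $\mathcal R_g\cap\mathcal R_{\tilde g}$. In case (B), the claim was proved in Step 2 under (III).

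In case (A), take $N=k$. We have $|I|\le Ck^{Lb}$, since $|V_k|\le1$. On a ball with $\tilde J\ge1$, Lemma A.2 and ordinary smoothness give $|\tilde I|\ge k^{-C}$ at some point. Thus $|c_k|\le k^{C}$. On a ball with $J\ge1$ and $\tilde J=0$, we would have $|I|\ge k^{-C}$ at some point, while $\tilde I=O(k^{-M})$ for every $M$. This contradicts $I=c_k\tilde I$.

By condition 1 and Theorem 2(C), $g$ is not exceptional. Steps 3 and 4 therefore show that $\tilde t_1-t_1$ is a constant $a_P$ on every sufficiently small good ball $P$ with $J\ge1$.

*The same shift applies to all branches.* Let $p_1=p$ satisfy condition 2, so that the vectors $v_j=Dt_j(p)p$ are distinct. Separating variables in (A.7) gives

$$
F_{11}\tilde F_{21}=\lambda\,\tilde F_{11}F_{21}
$$

for some $\lambda\ne0$. The frequencies in this identity have the forms $t_j(p)+\tilde t_l(rp)$ and $\tilde t_l(p)+t_j(rp)$. They are finitely many smooth functions of $r$. For $r\ne1$ sufficiently close to $1$, two of them can coincide only if their derivatives at $r=1$ agree.

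Fix $j$, and retain the terms whose frequency has derivative $v_j$. This gives

$$
F_{11}\tilde F^{(j)}_{21}=\lambda\,\tilde F_{11}F^{(j)}_{21},
$$

where $F_{21}^{(j)}$ is the $j$-th term of $F_{21}$, and $\tilde F^{(j)}_{21}$ is a subsum of $\tilde F_{21}$. The right side is nonzero, so the subsum is nonempty. Comparing extreme frequencies as in Step 4 gives $\tilde t_l(rp)=t_j(rp)+a_P$ for some $l$.

Let $r\to1$ and use the density of such $p$. We obtain $\nabla\tilde g(t+a_P)=\nabla g(t)$ whenever $\nabla g(t)\in P$. By condition 1, $\nabla g$ is a local diffeomorphism on a dense set. Hence there is a dense open set of points near each of which $\nabla g$ is a translate of $\nabla\tilde g$.

*The shift is global.* Let $\tilde\Phi=(\nabla\tilde g,\dots,\nabla^n\tilde g)$ be the embedding in condition 3, and define $\Phi$ from $g$ with the same $n$. Fix one of the local shifts $a$. The set

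$$
T=\{t:\Phi(t)=\tilde\Phi(t+a)\}
$$

is closed and nonempty.

Let $t_0\in T$. The image of $\tilde\Phi$ is a locally closed submanifold, and it contains $\Phi(t)$ for a dense set of $t$. It therefore contains $\Phi(t)$ for all $t$ near $t_0$. The map $\tilde\Phi^{-1}\circ\Phi$ is smooth near $t_0$ and has derivative $I$ on a dense set, so it equals $t\mapsto t+a$ there.

Thus $T$ is also open, and $T=\mathbb R^b$. This gives $\tilde g(t+a)=g(t)+y_0$ for all $t$. Step 5 does not use analyticity of the link, and it completes the proof. ∎

## References

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya* 7, 345–356.

Delaigle, A., Hall, P. and Qiu, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *J. R. Stat. Soc. B* 68, 201–220.

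Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Hoyer, P., Janzing, D., Mooij, J., Peters, J. and Schölkopf, B. (2008). Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems* 21.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 105–142. Academic Press.

Pathak, R., Roy, A. and Chakraborty, T. (2026). ANGLE: Angular neural generative learning via engression. arXiv:2607.12833.

Schennach, S. M. (2013). Regressions with Berkson errors in covariates: a nonparametric approach. *Ann. Statist.* 41, 1642–1668.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108, 177–186.

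Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. *J. R. Stat. Soc. B* 87. arXiv:2307.00835.

Šola, M., Shen, X. and Bühlmann, P. (2026). Distributional extrapolation for interactions. arXiv:2608.19849.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wang, L. (2004). Estimation of nonlinear models with Berkson measurement errors. *Ann. Statist.* 32, 2559–2579.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 2982–2993.
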